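# Linear Streaming Bandit: Two Elimination Rounds per Pass and Memory Thresholds for Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Linear Streaming Bandit, $K$ arms with $d$-dimensional profiles arrive in a stream, at most $M$ of them can be kept for pulling, and the stream can be scanned $B$ times. Shao and Fang (2025) obtain regret $\tilde O(T^{\alpha_B})$, where $\alpha_B=2^B/(2^{B+1}-1)$ is the optimal exponent for unstructured streaming bandits. We improve the exponent to $\alpha_{2B-1}$, with regret and memory still independent of $K$. For every $d\ge3$, we determine the minimax exponent at each fixed memory size: it is $\alpha_B$ for $2\le M<d$ and $\alpha_{2B-1}$ for $M\ge d$. We also find a second threshold. With about $K^{\lfloor d/2\rfloor/(B-1)}$ stored arms, the regret falls to $\tilde O(d\sqrt T)$, and the constant $\lfloor d/2\rfloor$ is optimal.

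## Introduction

A Multi-Armed Bandit (MAB) algorithm learns which arms are profitable by pulling them. In the streaming version, the arms arrive one at a time and only a few can be retained. The regret over $T$ pulls then depends on the number of passes $B$ through the exponent
$$\alpha_B=\frac{2^B}{2^{B+1}-1}.$$
For unstructured arms, this exponent cannot be improved even when all arms but one fit in memory (He, Ye, and Zhang 2024).

Shao and Fang (2025) introduce a linear model in which every arm shows a profile vector on arrival. Their main theorem bounds the regret of their algorithm CR-MPS by $\tilde O((d^2B)^{1-\alpha_B}T^{\alpha_B})$, and they leave matching lower bounds open. In that result, the profiles remove the dependence on $K$ but leave the exponent unchanged.

Profiles can do more. In their recruitment example, suppose that the company ends a round of interviews by keeping a few strong applicants whose resumes span those of all strong applicants. Testing this small group improves its estimates for the applicants who have already left. A second round of elimination can therefore take place between two passes.

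Our contributions are as follows.

- **A better exponent.** With $O(d\ln T)$ stored arms, we obtain the bound of Shao and Fang with $B$ replaced by $2B-1$. For two passes, $T^{4/7}$ becomes $T^{8/15}$. Exactly $d$ stored arms suffice for the same exponent (Theorem 1).
- **Square-root regret in a fixed number of passes.** With $k=\lfloor d/2\rfloor$, storing $K^{k/(B-1)}\operatorname{polylog}T$ arms gives regret $\tilde O(d\sqrt T)$ (Theorem 2).
- **Lower bounds.** The exponent $\alpha_{2B-1}$, the threshold $M=d$, and the constant $k$ are all optimal (Theorem 3).

For fixed $d\ge3$ and $B\ge2$, and for $d\le K\le T^{o(1)}$, these results give the following picture, where $c>0$ depends on $d$ and $B$.

| Arm memory | Minimax regret |
|---|---|
| $2\le M<d$ | $T^{\alpha_B+o(1)}$ |
| $d\le M\le cK^{1/\lceil B/k\rceil}$ | $T^{\alpha_{2B-1}+o(1)}$ |
| $M\ge K^{k/(B-1)}\operatorname{polylog}T$ | $T^{1/2+o(1)}$ |

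The improvement has a cost in auxiliary storage. Our algorithms record which points of a fixed grid occur as rounded profiles. The model permits this, and the algorithm G-MP-SE of Shao and Fang keeps a similar table. However, the table can be exponentially large in $d$, whereas CR-MPS stores $O(d^2)$ numbers.

## Related Work

**Streaming Multi-Armed Bandit.** Wang (2023) gives tight single-pass bounds. Agarwal, Khanna, and Patil (2022) identify the exponent $\alpha_B$, and Li et al. (2023) sharpen the dependence on $K$. He, Ye, and Zhang (2024) cover all $2\le M<K$. Part (a) of our Theorem 3 adapts their argument to a model with free auxiliary data. The precision schedules in this literature, and ours, come from batched bandits (Perchet et al. 2016; Gao et al. 2019).

**Linear Bandit.** Without streaming constraints, the minimax regret is $\tilde\Theta(d\sqrt T)$ (Lattimore and Szepesvári 2020). We use the confidence sets of Abbasi-Yadkori, Pál, and Szepesvári (2011). From Shao and Fang (2025), the closest work, we take the rule of pulling an arriving arm until its confidence width is small, together with the determinant bound on the number of such pulls.

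**Geometric Streaming.** The core in Lemma 3 is a regularized form of the online coreset of Woodruff and Yasuda (2022). Algorithm 3 uses the determinant-increasing swaps behind barycentric spanners (Awerbuch and Kleinberg 2008) and online determinant maximization (Bhaskara et al. 2020). The additional difficulty here is that the set to be spanned is unknown, and a stored arm must be discarded before its replacement is tested. Algorithm 4 shrinks a candidate set by sampling, as in multi-pass selection and linear programming (Munro and Paterson 1980; Chan and Chen 2007).

## Problem Setup

**Notation.** We write $\|x\|_V=\sqrt{x^\top Vx}$ and $[n]=\{1,\dots,n\}$. The vectors $e_i$ form the standard basis, and $k=\lfloor d/2\rfloor$ throughout.

### Linear Streaming Bandit

We use the model of Shao and Fang (2025). A set $\mathcal K$ of $K$ arms and an unknown parameter $\theta^*$ lie in the unit ball of $\mathbb R^d$, where $d\ge2$. Pulling $a_t$ returns $r_t=\langle a_t,\theta^*\rangle+\eta_t$, with conditionally $1$-sub-Gaussian noise. General norm bounds $L,S$ and noise level $\sigma$ reduce to this case after dividing the rewards by $\max\{LS,\sigma\}$. Let $\mu_a=\langle a,\theta^*\rangle$, let $a^*$ be an optimal arm with mean $\mu^*$, and let $\Delta_a=\mu^*-\mu_a$.

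Each of the $B$ passes presents the arms in an arbitrary order, which is fixed in advance and may differ between passes. The algorithm sees a profile and then decides whether to store the arm. It holds at most $M$ arms and can pull only those. It may also keep auxiliary data whose size is bounded independently of $K$. Knowing the profile of a discarded arm does not allow that arm to be pulled. The algorithm's private randomness affects the rewards only through its pulls.

**Regret Minimization.** The horizon $T$ is known, and the objective is $R_T=\sum_{t\le T}\Delta_{a_t}$. Every algorithm below halts as soon as it has made $T$ pulls.

**Rounding.** In the upper bounds, every coordinate is rounded toward zero to a multiple of $\rho=1/(T\sqrt d)$. This changes each mean by at most $1/T$ and the regret by at most $2$. There, $\mathcal K$, $\mu_a$ and $\Delta_a$ refer to the rounded profiles, and each reward carries a bias of at most $1/T$. The first pass records the set of rounded profiles. This *table* has at most $\min\{K,(2T\sqrt d+1)^d\}$ entries.

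**Confidence Bounds.** With sums over all pulls so far, define
$$V=I+\sum_s a_sa_s^\top,\qquad \hat\theta=V^{-1}\sum_s r_sa_s,\qquad \sqrt\beta=2+\sqrt{2\ln(1/\delta)+d\ln(1+T/d)},$$
$$w(a)=\sqrt\beta\,\|a\|_{V^{-1}},\qquad \operatorname{lcb}(a)=\langle a,\hat\theta\rangle-w(a),\qquad D=\beta d\log_2(2T)=\tilde O(d^2).$$
The width $w$ is a norm, and it never increases over time. From the table, the algorithm can compute
$$U=\max_{a\in\mathcal K}\big(\langle a,\hat\theta\rangle+w(a)\big).$$
We put $g(a)=U-\operatorname{lcb}(a)$, using the most recently computed $U$.

## Regret Minimization

### Two Rounds per Pass

Algorithm 1 runs through $J=2B-1$ precision levels. The odd levels take place during passes. The even levels take place between passes, on arms selected by a retention routine. We give two such routines. Algorithm 2 has the smaller regret, and Algorithm 3 stores only $d$ arms.

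> **Algorithm 1: Scan and Refine**
>
> Set $J=2B-1$, $\alpha=\alpha_J$ and $\epsilon_j=(JD/T)^{\alpha(1-2^{-j})}$ for $0\le j\le J$. For $b=1,\dots,B$:
>
> 1. Empty the arm memory. If $b>1$, compute $U$.
> 2. Start pass $b$. An arriving arm $a$ is *admitted* if $b=1$ or $g(a)\le6\epsilon_{2b-2}$. Skip all other arms.
> 3. If $b<B$, run the retention routine on the admitted arms with $(\epsilon,\epsilon')=(\epsilon_{2b-1},\epsilon_{2b})$.
> 4. If $b=B$, pull each admitted arm until $w(a)\le\epsilon_J$, and record $\operatorname{lcb}(a)$. Keep the arm with the largest record, and play it from the end of the pass onward.

The *core* $C$ of a sequence of arms is built online, starting from the empty set. An arm $a$ fed to the core is added if $\|a\|_{W^{-1}}>1$, where $W=I/T+\sum_{x\in C}xx^\top$.

> **Algorithm 2: Two-Bucket Retention $(\epsilon,\epsilon')$**
>
> For each admitted arm $a$:
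>
> 1. Pull $a$ until $w(a)\le\epsilon$. Set $z=\lfloor\operatorname{lcb}(a)/(4\epsilon)\rfloor$.
> 2. Let $z^*$ be the largest $z$ so far in this pass. Discard all cores with index below $z^*-1$.
> 3. If $z\ge z^*-1$, feed $a$ to the core with index $z$.
>
> After the pass, pull every arm in the two remaining cores $\lceil\beta/\epsilon'^2\rceil$ times.

With only $d$ slots, there is no spare slot in which to test a new arm. A good arm may be discarded for one that turns out to be bad. Algorithm 3 relies on a compensation: a replacement can be very bad only if it was very uncertain, and in that case it increases the determinant of the stored basis by a large factor.

> **Algorithm 3: Weighted-Basis Retention $(\epsilon,\epsilon')$**
>
> Set $h=\sqrt{d\ln T}$, $\kappa=6e^h$, $\xi=d\kappa\epsilon$ and $\Gamma=36de^{7h}$. Start with $\ell=-\infty$ and dummy vectors $x_i=\rho e_i$, which are never pulled.
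>
> A dummy has weight $\hat u_i=1$. A real arm $x_i$ has a record $\ell_i$ and weight $\hat u_i=\sqrt{1+(\ell-\ell_i)/\xi}$, evaluated at the current $\ell$.
>
> For each admitted arm $a=\sum_i c_ix_i$:
>
> 1. Set $\ell\leftarrow\max\{\ell,\operatorname{lcb}(a)\}$. If $\operatorname{lcb}(a)+4w(a)<\ell$, skip $a$.
> 2. Let $s=\max_j|c_j|\hat u_j$, attained at $j=i$. If $s\le\kappa$, skip $a$.
> 3. Discard $x_i$ and store $a$ as $x_i$. Pull it until $w(a)\le\epsilon$. Set $\ell_i\leftarrow\operatorname{lcb}(a)$ and $\ell\leftarrow\max\{\ell,\ell_i\}$.
>
> After the pass, pull each real $x_i$ exactly $\lceil\beta\Gamma^2/(\epsilon'\hat u_i)^2\rceil$ times.

**Theorem 1.** *Let $B\ge1$, $\delta\in(0,1)$, $J=2B-1$ and $\alpha=\alpha_{2B-1}$. Each of the following holds with probability at least $1-\delta$.*

*(a) Algorithm 1 with Algorithm 2 stores at most $4d\log_2(2T)+1$ arms, and*
$$R_T\le84\,(JD)^{1-\alpha}T^\alpha=\tilde O\big((d^2B)^{1-\alpha}T^\alpha\big).$$

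*(b) Algorithm 1 with Algorithm 3 stores at most $d$ arms, and for an absolute constant $C$,*
$$R_T\le Ce^{18\sqrt{d\ln T}}(JD)^{1-\alpha}T^\alpha.$$

**Remark.** Neither bound depends on $K$. For every $B\ge2$ the exponent is strictly below that of CR-MPS, and its distance from $1/2$ is of order $4^{-B}$ instead of $2^{-B}$. For fixed $d$, the extra factor in (b) is $T^{o(1)}$. The table is used only to compute the number $U$, once per pass.

*Proof of Theorem 1.* Since $R_T\le2T$, we may assume $T\ge JD$. Then
$$1=\epsilon_0\ge\dots\ge\epsilon_J=(JD/T)^{1-\alpha}\ge\sqrt{\beta/T}.$$
Also $d\le T$, so $d\le e^h$. In (b) we may assume $\Gamma\le\sqrt T$, because otherwise $2T=O(e^{16h})$.

Let $\mathcal G$ be the event that $|\langle x,\hat\theta-\theta^*\rangle|\le w(x)$ for all $x$ at all times.

**Lemma 1.** *We have $\mathbb P(\mathcal G)\ge1-\delta$. Moreover, for $0<\epsilon\le1$, at most $2D/\epsilon^2$ pulls are made on arms whose current width exceeds $\epsilon$.*

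*Proof.* Theorem 1 of Abbasi-Yadkori, Pál, and Szepesvári (2011) states that, with probability at least $1-\delta$, at all times
$$\Big\|\sum_s\eta_sa_s\Big\|_{V^{-1}}^2\le2\ln(1/\delta)+\ln\det V.$$
Here $\det V\le(1+T/d)^d$. The rounding biases $b_s$ satisfy $\|\sum_sb_sa_s\|_{V^{-1}}\le(\sum_sb_s^2)^{1/2}\le1$, and $\|\theta^*\|_{V^{-1}}\le1$. Hence $\|\hat\theta-\theta^*\|_V\le\sqrt\beta$, which implies $\mathcal G$.

A pull with width above $\epsilon$ multiplies $\det V$ by at least $1+\epsilon^2/\beta\ge e^{\epsilon^2/(2\beta)}$. This gives the count. □

We work on $\mathcal G$, where $\mu_a-2w(a)\le\operatorname{lcb}(a)\le\mu_a$.

**Step I. Certifying gaps**

Call an arm *open* if $w(a)\ge\Delta_a/2$. An arm that is not open never becomes open again, and $a^*$ is always open. Call the data *$\epsilon$-accurate* if every open arm has width at most $\epsilon$.

**Lemma 2.** *Suppose that $U$ was computed from $\epsilon$-accurate data. From then on, every arm satisfies $\Delta_a\le g(a)\le4\epsilon+2\Delta_a$, and every open arm satisfies $g(a)\le6\epsilon$.*

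*Proof.* Every arm has $2w(a)\le\max\{2\epsilon,\Delta_a\}$. Its upper confidence bound is therefore at most $\mu_a+2w(a)\le\mu^*+2\epsilon$. Thus $\mu^*\le U\le\mu^*+2\epsilon$, and
$$\Delta_a\le g(a)\le2\epsilon+\Delta_a+2w(a).$$
Both claims follow, since an open arm has $\Delta_a\le2w(a)\le2\epsilon$. □

**Step II. Retention with two cores**

**Lemma 3.** *A core has at most $2d\log_2(2T)$ arms. If $\sqrt{\beta/T}\le\epsilon'\le1$, pulling each of them $\lceil\beta/\epsilon'^2\rceil$ times takes at most $4D/\epsilon'^2$ pulls. Afterwards, every arm that was fed to the core has width at most $\epsilon'$.*

*Proof.* Each addition more than doubles $\det W$. So $y=|C|/d$ satisfies
$$2^y\le1+yT\le(1+y)T\le2^{1+y/2}T,$$
which gives the size bound and the pull count. Every arm fed to the core has $\|a\|_{W^{-1}}\le1$ for the final $W$. Since $n=\lceil\beta/\epsilon'^2\rceil\le T$, the pulls ensure $V\succeq nW$. □

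**Lemma 4.** *Let $\sqrt{\beta/T}\le\epsilon'\le\epsilon\le1$, and suppose that every arm that is open on arrival is admitted. Then Algorithm 2 ends with $\epsilon'$-accurate data, and its pulls after the pass incur regret at most $80D\epsilon/\epsilon'^2$.*

*Proof.* An arm that is open at the end of the pass was admitted and brought to width at most $\epsilon$. Its gap is therefore at most $2\epsilon$, and its recorded lower bound is at least $\mu^*-4\epsilon$. All recorded lower bounds are at most $\mu^*$, so the arm was fed to one of the two final cores. Lemma 3 gives accuracy.

The record of $a^*$ lies in $[\mu^*-2\epsilon,\,4\epsilon(z^*+1))$. Every retained arm thus has mean at least $4\epsilon(z^*-1)>\mu^*-10\epsilon$. The two cores take at most $8D/\epsilon'^2$ pulls. □

**Step III. Retention with $d$ arms**

**Lemma 5.** *Under the hypotheses of Lemma 4, and with $\Gamma\le\sqrt T$, Algorithm 3 ends with $\epsilon'$-accurate data. Its pulls after the pass incur regret $O(e^{18h})D\epsilon/\epsilon'^2$.*

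*Proof.* A dummy has width at most $\sqrt\beta/T\le\epsilon'/\Gamma$. Hence every basis vector has width at most $\epsilon$ whenever a new arm arrives, and an arm reaching Line 2 satisfies
$$w(a)\le\epsilon\sum_j|c_j|\le ds\epsilon=\xi s/\kappa.\tag{1}$$
An arm skipped in Line 1 has $\Delta_a\ge\ell-\operatorname{lcb}(a)-2w(a)>2w(a)$, so it is not open.

Fix an arm $a$ that is open at the end of the pass. It was either skipped in Line 2 or inserted. In both cases, $\ell$ was updated with a lower bound for $a$ of width at most $\xi$. Therefore $\Delta_a\le2\xi$, and from the moment $a$ has been processed,
$$\mu^*-4\xi\le\ell\le\mu^*.\tag{2}$$
We consider only this remaining part of the pass.

Define fixed weights $u(x)=\sqrt{1+\Delta_x/\xi}$ for real arms and $u(x)=1$ for dummies. A real basis arm has $\mu_{x_j}-2\epsilon\le\ell_j\le\mu_{x_j}$. By (2),
$$\hat u_j^2\le u(x_j)^2+1,\qquad u(x_j)^2\le\hat u_j^2+4,\qquad\text{and so}\qquad \hat u_j/2\le u(x_j)\le3\hat u_j.\tag{3}$$
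Put $y_j=x_j/u(x_j)$, and let $\|a\|_Y$ be the largest absolute coordinate of $a$ in the basis $(y_j)$. Just after $a$ is processed, $\|a\|_Y\le3\kappa$. This follows from (3) if $a$ was skipped, and from $u(a)\le\sqrt3$ if it was inserted.

Consider a later insertion of $a'=\sum_jp_jy_j$ at position $i$, with score $s>\kappa$. Since $a'$ passed Line 1, (1) and (2) give $\Delta_{a'}\le4\xi+4\xi s/\kappa$. Hence $u(a')\le3s/\kappa$. By (3), $|p_i|\ge s/2$, and $|p_j|\le3s$ for all $j$. The insertion therefore multiplies $|\det(y_1,\dots,y_d)|$ by
$$|p_i|/u(a')\ge\kappa/6=e^h.$$
With $y_i'=a'/u(a')$, we also have
$$y_i=\frac{u(a')}{p_i}\,y_i'-\sum_{j\ne i}\frac{p_j}{p_i}\,y_j .$$
The first coefficient has absolute value at most $1$, and the others at most $6$. So the insertion multiplies $\|a\|_Y$ by at most $7$.

The $x_j$ are linearly independent points of $\rho\mathbb Z^d$ in the unit ball. Also $\rho\ge T^{-2}$ and $1\le u\le T$. Consequently,
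$$e^{-3h^2}=T^{-3d}\le|\det(y_1,\dots,y_d)|\le1,$$
and there are at most $3h$ later insertions. In the final basis, $a=\sum_jc_jx_j$ thus satisfies
$$|c_j|\hat u_j\le2\|a\|_Y\le6\kappa\,7^{3h}\le\Gamma/d.$$
The pulls after the pass give $w(x_j)\le\epsilon'\hat u_j/\Gamma$, and dummies already satisfy this bound. Hence $w(a)\le\epsilon'$.

Finally, $a^*$ is open, so (3) holds at the end of the pass. It gives $\Delta_{x_j}\le5\xi\hat u_j^2$. The regret after the pass is therefore at most
$$2d+5d\xi\beta\Gamma^2/\epsilon'^2\le(2+5d\kappa\Gamma^2)\,D\epsilon/\epsilon'^2=O(e^{18h})\,D\epsilon/\epsilon'^2.\qquad□$$

**Step IV. Summing over levels**

By induction, the data are $\epsilon_{2b-2}$-accurate before each pass $b>1$. Indeed, the first pass admits all arms, and later passes admit all open arms by Lemma 2. So Lemma 4 or Lemma 5 applies to every pass before the last.

Every arm admitted in pass $b$ has gap at most $6\epsilon_{2b-2}$. By Lemma 1, an odd level $j$ costs at most $12D\epsilon_{j-1}/\epsilon_j^2$. The last pass admits $a^*$, so the arm played at the end has gap at most $2\epsilon_J$. The schedule satisfies $\epsilon_{j-1}/\epsilon_j^2=(T/(JD))^\alpha$ for every $j$. Including the rounding loss, Algorithm 2 gives
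$$R_T\le80JD\Big(\frac T{JD}\Big)^\alpha+2T\epsilon_J+2\le84(JD)^{1-\alpha}T^\alpha.$$
With Algorithm 3, the constant $80$ becomes $O(e^{18h})$.

Algorithm 2 holds two cores and the current arm. Algorithm 3 holds at most $d$ arms, and the last pass holds two. This proves the memory bounds. □

### Square-Root Regret in a Fixed Number of Passes

With more memory, the algorithm can store arms for many future levels at once. It does so by guessing the gap vector, for which there are few essentially different possibilities.

**Lemma 6.** *From the table one can construct a set $\mathcal F\subset\mathbb R^{\mathcal K}$ of size $N=O_d(K^k\ln^{d+1}(2T))$ that contains a vector $f^*$ with $f^*_a\le\Delta_a\le2f^*_a+1/T$ for all $a$.*

*Proof.* Consider the nonnegative vectors $(c-\langle a,\theta\rangle)_{a\in\mathcal K}$, with $c\in\mathbb R$ and $\theta\in\mathbb R^d$, whose coordinates sum to one. They form a polytope of dimension at most $d$ with at most $K$ facets. Every such polytope has a triangulation with $O_d(K^{\lfloor d/2\rfloor})$ simplices, by the Upper Bound Theorem (McMullen 1970; see Clarkson 1988 for the triangulation).

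The gap vector lies in the cone over one of these simplices. Scale the at most $d+1$ vertices $v_i$ of that simplex so that each has largest coordinate $1$. Then $\Delta=\sum_i\lambda_iv_i$ with $0\le\lambda_i\le2$. Replace $\lambda_i$ by zero if it is below $1/((d+1)T)$, and otherwise round it down to a power of two. The resulting vector is a valid $f^*$. Let $\mathcal F$ contain all such rounded combinations, over all simplices. □

In this subsection, $\epsilon_j=2^{-j}$, and $H$ is the largest index with $\epsilon_H\ge\sqrt{D/T}$. We assume $T\ge D$, since otherwise any policy has regret at most $2\sqrt{DT}$. Put $A_j(f)=\{a:f_a\le6\epsilon_j\}$. A guess $f$ *fits level $j$* if
$$\{a:g(a)\le6\epsilon_j\}\subseteq A_j(f)\subseteq\{a:g(a)\le30\epsilon_j\}.$$
This can be checked from the table, without a pass.

> **Algorithm 4: Guess and Fetch**
>
> In the first pass, pull each arm until its width is at most $1$. Construct $\mathcal F$, and set $m=\lceil N^{1/(B-1)}\ln((H+1)/\delta)\rceil$. For $j=0,\dots,H$:
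>
> 1. Compute $U$, and delete from $\mathcal F$ all guesses that do not fit level $j$.
> 2. If $j=0$, or if no current level-$j$ sample remains in $\mathcal F$, perform a *fetch*. Empty the arm memory. For each level $i$ with $j\le i\le H$, draw $m$ new independent uniform samples from $\mathcal F$. In one pass, for each level-$i$ sample $f$, store the core of $A_i(f)$ and the first arm of that set, if any.
> 3. Take a level-$j$ sample $f$ that remains in $\mathcal F$. If $j<H$, pull each arm of its core $\lceil\beta/\epsilon_{j+1}^2\rceil$ times. If $j=H$, play the stored first arm of $A_H(f)$ until the end.
>
> If $\mathcal F$ becomes empty or a fetch would exceed the pass budget, play any stored arm until the end.

**Theorem 2.** *For $B\ge2$, Algorithm 4 uses at most $B$ passes and stores*
$$O_d\big(K^{\lfloor d/2\rfloor/(B-1)}\ln^{d+4}(2T/\delta)\big)$$
*arms. With probability at least $1-2\delta$, its regret is $O(\sqrt{DT})=\tilde O(d\sqrt T)$.*

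**Remark.** For $d=3$, three passes and $\tilde O(\sqrt K)$ stored arms suffice. For unstructured arms, no fixed number of passes gives the exponent $1/2$, even with $M=K-1$.

*Proof of Theorem 2.* The memory holds at most $(H+1)m$ cores, each with one extra arm. Lemmas 3 and 6 give the memory bound.

**Step I. Bounding the regret**

Assume $\mathcal G$, and for now ignore the pass budget. The first pass costs at most $4D$ and makes the data $1$-accurate.

Suppose that the data are $\epsilon_j$-accurate at level $j$. By Lemma 2, $f^*_a\le g(a)$ for all $a$. Each member of $A_j(f^*)$ has $\Delta_a\le13\epsilon_j$, and hence $g(a)\le30\epsilon_j$. Thus $f^*$ fits and is not deleted.

For any fitting guess $f$, the set $A_j(f)$ contains all open arms, and its members have gap at most $30\epsilon_j$. By Lemma 3, a level $j<H$ costs at most $480D/\epsilon_j$ and makes the data $\epsilon_{j+1}$-accurate. Therefore
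$$R_T\le4D+480D/\epsilon_H+30T\epsilon_H+2=O(\sqrt{DT}).$$

**Step II. Counting the fetches**

The level-$j$ samples affect no pull and no deletion before level $j$. Given the history of pulls and fetch times up to that level, they are still independent and uniform on the set $\mathcal F$ as it stood at the last fetch. If at least a fraction $N^{-1/(B-1)}$ of that set remains, then all $m$ samples have been deleted with probability at most $\delta/(H+1)$.

So with probability at least $1-\delta$, the size of $\mathcal F$ drops by a factor greater than $N^{1/(B-1)}$ between any two consecutive fetches. A $B$-th fetch would then require $|\mathcal F|<1$, which is impossible while $f^*$ remains. Hence $B-1$ fetches suffice. □

## Lower Bounds

The next theorem applies to randomized algorithms, even if they know all profiles in advance and have unlimited auxiliary storage.

**Theorem 3.** *Let $B,M\ge1$ and $T\ge(16BM)^{4^B}$. There is $c=c(d,B)>0$ such that the following hold for every algorithm with $B$ passes and arm memory $M$.*

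*(a) If $M<d$, some instance with $d$ arms has $\mathbb ER_T\ge cT^{\alpha_B}$.*

*(b) If $d\ge3$ and $q=\lceil B/k\rceil$, some instance with at most $d(8BM)^q$ arms has $\mathbb ER_T\ge cM^{-(q+1)}T^{\alpha_{2B-1}}$.*

Both parts use standard Gaussian noise. If an event $F$ is determined by the run up to a stopping time $\zeta$, the divergence decomposition (Kaufmann, Cappé, and Garivier 2016, Lemma 1) and Pinsker's inequality give
$$|\mathbb P_\theta(F)-\mathbb P_{\theta'}(F)|\le\frac12\Big(\mathbb E_\theta\sum_{t\le\zeta}\langle a_t,\theta-\theta'\rangle^2\Big)^{1/2}.\tag{4}$$
Abandoning a pass is treated as skipping its remaining arms.

*Proof of Theorem 3(a).* Use the arms $e_1,\dots,e_d$. Put $Q=T^{\alpha_B}$, $t_0=1$ and $t_{b+1}=Q\sqrt{t_b}$. Then $t_{B+1}=T$, and $t_{b+1}\ge4t_b$ for $b\le B$. Let $\tau_b$ be the number of pulls made before the last arm of pass $b$ is stored or skipped. It is infinite if this never happens. In particular, $\tau_{B+1}=\infty$, and we set $\tau_0=0$.

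Let $p_b=(2d)^{-b}$ and $c=p_B^2/(16d^2)$. Suppose that the expected regret is always at most $cQ$. We choose the orders inductively so that $\mathbb P_0(\tau_b\le t_b)\ge p_b$, where $\mathbb P_0$ is the law under $\theta=0$. This holds for $b=0$.

Assume the claim for some $b\le B$. Since $M<d$, there is an arm $e_i$ such that, with probability at least $p_b/d$, we have $\tau_b\le t_b$ and $e_i$ is absent from memory at that moment. If $b<B$, put $e_i$ last in pass $b+1$. Let $F$ be the intersection of this event with $\{\tau_{b+1}>t_{b+1}\}$.

Take $\theta'=\omega e_i$ with $\omega=p_b/(2d\sqrt{t_b})$. On $F$, the regret under $\theta'$ is at least $\omega t_{b+1}/2=p_bQ/(4d)$. Hence $\mathbb P_{\theta'}(F)\le p_b/(4d)$. The arm $e_i$ is pulled at most $t_b$ times before $F$ is decided, so (4) gives $\mathbb P_0(F)\le p_b/(2d)$. This proves the claim for $b+1$. At $b+1=B+1$, it contradicts $\tau_{B+1}=\infty$. □

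*Proof of Theorem 3(b).* We use profiles of norm at most $2$ and parameters of norm at most $2\sqrt d$. Dividing the profiles, parameters and noise by $2$, $2\sqrt d$ and $4\sqrt d$, respectively, gives an admissible instance and changes only $c$. Set
$$p=\frac1{8B},\qquad n=8BM,\qquad \Lambda=\frac{6n^{q+1}}p,\qquad Q=T^{\alpha_{2B-1}},$$
and for $b\in[B]$,
$$t_b=Q^{2-4^{1-b}},\qquad m_b=Q\sqrt{t_b},\qquad \sigma_b=\frac p{n\sqrt{t_b}},\qquad \gamma_b=\frac{\sigma_b}{6n^q}=\frac1{\Lambda\sqrt{t_b}}.$$
Then $t_1=Q$, $t_b\le m_b$, $t_{b+1}=Q\sqrt{m_b}$ and $m_B=T$. The assumption on $T$ gives $t_{b+1}\ge4n^2t_b$ and $T\ge2t_B$. In particular, $\sigma_{b+1}\le\sigma_b/(2n)$.

**Step I. Constructing the instances**

The parameter encodes a hidden string $v\in\{0,\dots,n-1\}^B$. The arms form $k'=\max\{k,2\}$ planar *sheets*, indexed by the residues modulo $k'$. Write $i(b)=b\bmod k'$.

- If $d\ge4$, sheet $i$ has two private coordinates $(x,y)$ and owns the positions $b\in[B]$ with $i(b)=i$.
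- If $d=3$, the two sheets share the $x$-coordinate and have private $y$-coordinates. Both own all positions.

Each sheet owns at most $q$ positions. A sheet that owns the set $I$ has one arm $(x_u,y_u)$ for each label $u\in\{0,\dots,n-1\}^I$. Its other coordinates are zero. Put $s_u=\sum_{b\in I}\sigma_bu_b$. In lexicographic order, the first arm is $(0,1)$, and the successor $u^+$ of $u$ has
$$x_{u^+}=x_u+n^{-q},\qquad y_{u^+}=y_u-n^{-q}\,\frac{s_u+s_{u^+}}2.$$
The slopes $s_u$ increase in this order and are at most $n\sigma_1\le1/8$. Thus $x_u\in[0,1]$ and $y_u\in[1/2,1]$. Two labels that differ at some position at most $b$ have slopes at least $\sigma_b/2$ apart.

Write $v$ also for its restriction to $I$, and put $\nu_v=s_vx_v+y_v$. As the label moves away from $v$ in either direction, $s_vx+y$ decreases at every step. The last step before reaching $u$ already gives
$$\nu_v-(s_vx_u+y_u)\ge\frac{|s_u-s_v|}{2n^q}.\tag{5}$$
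Hence $\nu_v=\max_u(s_vx_u+y_u)\in[1,3/2]$. Let $\theta_v$ equal $(s_v,1)/\nu_v$ on the coordinates of each sheet, and zero on any unused coordinate. For $d=3$, the two sheets prescribe the same value on their shared coordinate.

Let $G_b(v)$ be the set of arms in sheet $i(b)$ whose labels agree with $v$ at all owned positions up to $b$. We use three properties.

1. Every sheet has maximum mean $1$, attained at the label $v$. By (5), the arms of sheet $i(b)$ outside $G_b(v)$ have gap at least $\gamma_b$.
2. Changing only $v_b$ gives a disjoint set $G_b(v)$, and changes every mean by at most $2n\sigma_b=2p/\sqrt{t_b}$. Indeed, both $s_vx_u+y_u$ and $\nu_v$ are $1$-Lipschitz in $s_v$, their ratio lies in $[0,1]$, and $\nu_v\ge1$.
3. *Raising* a sheet by $\omega$ means adding $\omega$ to its $y$-coordinate in $\theta_v$. This increases its means by amounts in $[\omega/2,\omega]$ and changes no other mean. After sheet $i(b)$ is raised by $\omega\le\gamma_b$, every arm outside $G_b(v)$ has gap at least $\omega/2$.

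In pass $b$, sheet $i(b-1)$ comes last, and the order is otherwise fixed independently of $v$. *Checkpoint $b$* is the moment just before the first arm of that sheet arrives in pass $b$. No arm of sheet $i(b)$ arrives between checkpoints $b$ and $b+1$. For $b=B$, none arrives after checkpoint $B$.

Let $E_b$ be the event that checkpoint $b$ is reached after at most $t_b$ pulls. Let $H_b\subseteq E_b$ be the event that, in addition, the memory then contains no arm of $G_b(v)$. Write $\bar{\mathbb P}$ for the probability under $\theta_v$ with $v$ uniform. Suppose, for a contradiction, that the expected regret is at most $R=pQ/(8\Lambda)$ on all our instances, including the raised ones.

**Step II. At an early checkpoint, the good arms are missing**

Fix all digits except $v_b$. Under the parameter with $v_b=0$, the memory at checkpoint $b$ meets at most $M$ of the $n$ disjoint sets $G_b(v)$. By Property 2 and (4), passing to the true $v_b$ changes the probability of any event decided within $t_b$ pulls by at most $p$. Averaging over $v$ gives
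$$\bar{\mathbb P}(E_b\setminus H_b)\le M/n+p=2p.\tag{6}$$

**Step III. The checkpoints must be early**

Raise sheet $i(0)$ by $1$. The law of the run before checkpoint $1$ is unchanged, but each pull in that period now costs at least $1/2$. Hence $\bar{\mathbb P}(E_1^c)\le4R/t_1\le p$.

Next fix $v$ and $b<B$, and let $F=H_b\setminus E_{b+1}$. Raise sheet $i(b)$ by $\omega=1/(\Lambda\sqrt{m_b})\le\gamma_b$. On $F$, no pull with index in $(t_b,t_{b+1}]$ is on $G_b(v)$. By Property 3, the probability of $F$ in the raised instance is at most
$$\frac{4R}{\omega t_{b+1}}=\frac{4R\Lambda}Q\le p.$$

Stop the run as soon as $F$ is decided. The stopped run makes at most $t_b$ pulls before checkpoint $b$, and it continues past that checkpoint only on $H_b$. From then on, each pull on sheet $i(b)$ costs at least $\gamma_b$ under $\theta_v$. So the expected number of pulls on this sheet in the stopped run is at most $t_b+R/\gamma_b\le2m_b$. By (4),
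$$\mathbb P_{\theta_v}(H_b\setminus E_{b+1})\le p+\tfrac12\omega\sqrt{2m_b}\le2p.\tag{7}$$

**Step IV. The last checkpoint**

Combining the bound on $E_1^c$ with (6) and (7) gives
$$\bar{\mathbb P}(H_B)\ge1-p-2pB-2p(B-1)=\tfrac12+p.$$
Choose $v$ for which $H_B$ has at least this probability, and raise sheet $i(B)$ by $\gamma_B$. By (4), the probability of $H_B$ drops by at most $\gamma_B\sqrt{t_B}/2\le p$. On $H_B$, at least $T/2$ pulls cost at least $\gamma_B/2$ each. The expected regret is thus at least $T\gamma_B/8=Q/(8\Lambda)>R$, a contradiction. Since $R=p^2Q/(48n^{q+1})$, the theorem follows. □

**Corollary 1.** *Fix $d\ge3$, and let $T\to\infty$.*

*(a) For fixed $B$ and $M\ge2$, with $K$ unrestricted, the minimax expected regret is $T^{\alpha_B+o(1)}$ if $M<d$, and $T^{\alpha_{2B-1}+o(1)}$ if $M\ge d$.*

*(b) Fix $\gamma\in(0,1)$. Consider instances with at most $K$ arms, where $K=T^{o(1)}$ and $\ln K/\ln\ln T\to\infty$, and let $M=\lceil K^\gamma\rceil$. The least fixed number of passes $B^*$ that allows regret $T^{1/2+o(1)}$ satisfies*
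$$k/\gamma-k<B^*\le k/\gamma+2.$$

*Proof.* Take $\delta=1/T$. Part (a) follows from Theorems 1(b) and 3, together with the two-arm upper bound of Shao and Fang. That upper bound also follows from Lemmas 1 and 2 by running one level per pass.

For (b), Theorem 2 applies with $B=\lfloor k/\gamma\rfloor+2$. For $B=k(\lceil1/\gamma\rceil-1)$ we have $q\gamma<1$, so the instances of Theorem 3(b) eventually have at most $K$ arms. They force regret $T^{\alpha_{2B-1}-o(1)}$. □

## Conclusion

Once $d$ arms fit in memory, every pass but the last supports two rounds of elimination. In dimension at least three, no larger fixed memory improves the exponent further. With memory $K^\gamma$, square-root regret takes $\lfloor d/2\rfloor/\gamma+O(d)$ passes.

Three questions remain open here: the exact exponent for $d=2$, the optimal dependence on $d$ in Theorem 1, and the additive gap in Corollary 1(b).

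## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. In *NeurIPS*.

Agarwal, A.; Khanna, S.; and Patil, P. 2022. A sharp memory-regret trade-off for multi-pass streaming bandits. In *COLT*.

Awerbuch, B.; and Kleinberg, R. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1).

Bhaskara, A.; Karbasi, A.; Lattanzi, S.; and Zadimoghaddam, M. 2020. Online MAP inference of determinantal point processes. In *NeurIPS*.

Chan, T. M.; and Chen, E. Y. 2007. Multi-pass geometric algorithms. *Discrete & Computational Geometry*, 37(1).

Clarkson, K. L. 1988. A randomized algorithm for closest-point queries. *SIAM Journal on Computing*, 17(4).

Gao, Z.; Han, Y.; Ren, Z.; and Zhou, Z. 2019. Batched multi-armed bandits problem. In *NeurIPS*.

He, Y.; Ye, Z.; and Zhang, C. 2024. Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. arXiv:2405.19752.

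Kaufmann, E.; Cappé, O.; and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17(1).

Lattimore, T.; and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Li, S.; Zhang, L.; Wang, J.; and Li, X.-Y. 2023. Tight memory-regret lower bounds for streaming bandits. arXiv:2306.07903.

McMullen, P. 1970. The maximum numbers of faces of a convex polytope. *Mathematika*, 17(2).

Munro, J. I.; and Paterson, M. S. 1980. Selection and sorting with limited storage. *Theoretical Computer Science*, 12(3).

Perchet, V.; Rigollet, P.; Chassang, S.; and Snowberg, E. 2016. Batched bandit problems. *Annals of Statistics*, 44(2).

Shao, Y.; and Fang, Z. 2025. Linear streaming bandit: Regret minimization and fixed-budget epsilon-best arm identification. In *AAAI*.

Wang, C. 2023. Tight regret bounds for single-pass streaming multi-armed bandits. In *ICML*.

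Woodruff, D. P.; and Yasuda, T. 2022. High-dimensional geometric streaming in polynomial space. In *FOCS*.
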